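# Stochastic Dominance Constraints Preserve the Convergence Rates of Surrogate Models at Regular Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the bias that a least-squares surrogate model needs in order to stochastically dominate the true output on a compact set of thresholds. For this population-level problem, Jakeman, Kouri and Huerta bounded the bias by the uniform error of the unconstrained approximation. We replace the uniform error by mean-square quantities.

For second-order dominance, the bias is of strictly smaller order than the $L^2$ truncation error. This holds for every orthonormal basis and every square-integrable output that exceeds the largest threshold with positive probability.

Our main result concerns first-order dominance and the classical polynomial chaos expansions. We assume that the model has a square-integrable gradient, that the output density is bounded above and below near the thresholds, and that the nearby level sets satisfy a transversality condition. The constrained error is then bounded by a weighted tail of the expansion, with a constant that involves the number of inputs only through these assumptions. In particular, the algebraic and exponential rates of the unconstrained expansion are preserved. Examples show that the bound is attained up to a constant, and that pointwise majorants can converge arbitrarily slowly under the same assumptions.

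**Keywords:** uncertainty quantification, risk, stochastic dominance, surrogate models, polynomial chaos, probability of failure

## 1 Introduction

Safety assessments often depend on the upper tail of a simulated quantity $Y=f(X)$, such as the deflection of a structure under random loads. When $f$ is expensive, that tail is computed from a surrogate model, which may understate it. Jakeman, Kouri and Huerta [1] address this by fitting the surrogate by least squares subject to first-order or second-order stochastic dominance (FSD or SSD) over $Y$. It is then important to know how much accuracy the constraint costs.

Let $\tau_K$ be the mean-squared error of the expansion truncated after $K$ terms. Proposition 4.1 of [1] bounds the constrained mean-squared error by $\tau_K+\delta_K^2$, where $\delta_K$ is a uniform error. Its proof raises the expansion by a constant until it lies above $f$. However, $\delta_K$ can be far larger than $\sqrt{\tau_K}$, and for unbounded inputs it can be infinite. This bound therefore does not establish that the bias decays like the $L^2$ error. We know of no sharper published estimate for the constrained problem. Conservative surrogates are reviewed in [2], and the recent certificates in [3] also rely on a uniform error bound.

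Three other bodies of work bear on the question.

The first compares distribution functions through $L^p$ errors. If $Y$ has a bounded density, Avikainen's inequality [4] bounds the error in the distribution function by $O(\tau_K^{1/3})$, and the exponent is optimal in general. With a lower bound on the density, this controls quantiles [5] and gives a bias of order $\tau_K^{1/3}$.

The second compares densities through errors in derivatives. Sagiv [6] does so for Legendre expansions with nonvanishing gradient, under smoothness requirements that grow with the dimension. Bally and Caramellino [7] use Malliavin integration by parts and Sobolev norms of the error.

The third is one-sided approximation [8, 9, 10], which constructs pointwise majorants. For monotone functions of one variable, FSD is essentially this problem. In $D$ variables, optimal $L^2$ rates on Sobolev classes require more than $D/2$ derivatives.

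Our contributions are as follows.

- **Second-order dominance.** If $Y$ exceeds the largest threshold with positive probability, the constrained mean-squared error is $(1+o(1))\tau_K$ for every orthonormal basis (Proposition 3.1).
- **First-order dominance.** For Hermite, Laguerre and Jacobi chaos, under Assumptions 1 and 2 below, the constrained error is at most a constant times a weighted tail $T_K$. This tail inherits the algebraic and exponential rates of $\sqrt{\tau_K}$ in every dimension. This is our main result (Proposition 4.1).
- **Sharpness.** The FSD bound is attained on a class of models, and $T_K$ cannot be replaced by $\sqrt{\tau_K}$. There are also models on which the FSD error decays at any prescribed algebraic rate while all pointwise majorants converge as slowly as one likes (Propositions 5.1 and 5.2).

Section 2 states the problem. Sections 3 and 4 treat SSD and FSD, Section 5 gives the examples, and Section 6 concludes. Proofs are collected in the appendices.

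## 2 Conservative Surrogate Models

### 2.1 Stochastic-Order Constraints

Let $X$ be a random vector in $\mathbb R^D$ and let $Y=f(X)$ be square integrable. We identify a function $u$ with $u(X)$ and write $\|u\|^2=\mathbb E|u(X)|^2$. Fix an orthonormal basis $\psi_0=1,\psi_1,\psi_2,\dots$ of this space. Let $P_K$ be the orthogonal projection onto $V_K=\operatorname{span}\{\psi_0,\dots,\psi_K\}$, and put

$$\bar\theta_k=\mathbb E[Y\psi_k],\qquad Z_K=P_KY,\qquad R_K=Y-Z_K,\qquad \tau_K=\|R_K\|^2 .$$

For a nonempty compact set $S\subset\mathbb R$, the FSD and SSD constraints on a surrogate $W$ are, respectively,

$$\mathbb P(W>t)\ge \mathbb P(Y>t)\quad\text{for all }t\in S, \tag{1}$$

$$\mathbb E(W-t)_+\ge \mathbb E(Y-t)_+\quad\text{for all }t\in S. \tag{2}$$

We define the *biases* $b_K^{(1)}$ and $b_K^{(2)}$ as the infimum of $\|W-Z_K\|$ over those $W\in V_K$ that satisfy (1) and (2), respectively. By orthogonality, the constrained least-squares problem has optimal value $\tau_K+(b_K^{(i)})^2$. The coefficient vector of any minimizer lies at Euclidean distance $b_K^{(i)}$ from $(\bar\theta_0,\dots,\bar\theta_K)$.

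In this notation, [1, Proposition 4.1] asserts for continuous $f$ that $b_K^{(i)}\le\delta_K$, where $\delta_K$ bounds $|R_K|$ on $f^{-1}(S)$. Its proof is valid if that set is enlarged to $\{f\ge\min S\}$, and some enlargement is needed. Take $X$ uniform on $[-1,1]$, $f(x)=3x-x^3$ there and constant on either side, and $S=\{0\}$. The Legendre truncations are odd, so one may take $\delta_K=0$. Yet $\mathbb E(Z_1)_+=3/5<5/8=\mathbb EY_+$. Our comparisons with $\delta_K$ apply to both versions.

### 2.2 Polynomial Chaos Expansions

We call the basis a *classical chaos* if the following hold. The inputs are independent, and each is standard normal, gamma with unit scale, or beta on $[-1,1]$. The $\psi_k$ are the tensor products of the corresponding orthonormal polynomials, listed in any order that starts with $\psi_0=1$.

In these three cases the $i$-th component of the weighted gradient $\nabla u$ is $\partial_iu$, $\sqrt{x_i}\,\partial_iu$, or $\sqrt{1-x_i^2}\,\partial_iu$. We use the following standard facts [11, §2.7], [12, Ch. I].

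- There are eigenvalues $\lambda_k$, positive for $k\ge1$ and tending to infinity, such that $\mathbb E[\nabla\psi_k\cdot\nabla\psi_l]=\lambda_k\delta_{kl}$.
- The gradient extends to a closed operator on $H^1=\{u:\sum_k\lambda_k\mathbb E[u\psi_k]^2<\infty\}$, and this sum equals $\|\nabla u\|^2$.
- On $H^1$ the chain rule holds for $C^1$ functions with bounded derivative, and the product rule holds for bounded factors.

Let $\nabla^*$ denote the adjoint, so that $\mathbb E[v\cdot\nabla u]=\mathbb E[u\,\nabla^*v]$ for $u\in H^1$ and $v\in\operatorname{dom}\nabla^*$. The lowest omitted frequency is $N_K=\min_{k>K}\sqrt{\lambda_k}$. For total degree $Q$, it equals $\sqrt{Q+1}$ for Hermite chaos and is of order $Q$ for Jacobi chaos. For $u\in H^1$,

$$N_K\|(I-P_K)u\|\le\|\nabla(I-P_K)u\|\le\|\nabla u\|. \tag{3}$$

### 2.3 Regular Thresholds

Fix $0<\eta\le1$, $A\ge1$ and $q>2$, and let $J=\{t:\operatorname{dist}(t,S)<2\eta\}$.

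**Assumption 1.** On $J$, the law of $Y$ has a density $\rho$ with $A^{-1}\le\rho\le A$.

**Assumption 2 (transversality).** The basis is a classical chaos and $f\in H^1$. There is a vector field $v\in\operatorname{dom}\nabla^*$ such that, almost surely on $\{Y\in J\}$,

$$\xi:=v\cdot\nabla f\ge1\qquad\text{and}\qquad \mathbb E\big[\,|\nabla f|^2+\xi^q+|v|^q+|\nabla^*v|^q\;\big|\;Y\big]\le A .$$

The field $v$ crosses the level sets of $f$ near the thresholds. Away from those level sets, $f$ only needs to lie in $H^1$.

**Proposition 2.1.** *For a classical chaos, Assumptions 1 and 2 hold for suitable $\eta,A,q$ in each of the following cases.*

*(a) The inputs are beta distributed, $f\in C^1([-1,1]^D)$, $S\subset(\min f,\max f)$, and the weighted gradient $\nabla f$ does not vanish on $f^{-1}(S)$.*

*(b) $X_1$ is normal and $f(x)=x_1+w(x_2,\dots,x_D)$ with $w\in H^1$. The constants depend only on $S$ and on upper bounds for $\|w\|$ and $\|\nabla w\|$.*

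*(c) The inputs are normal, $f(x)=\exp(a^\top x)$ with $a\ne0$, and $S\subset(0,\infty)$.*

If $f$ is smooth, Sard's theorem applied to each face of the cube shows that (a) excludes only a compact null set of thresholds in the range of $f$. Case (c) is the log-normal test problem of [1]. Case (b) includes $f=x_1+\sin x_2$ with normal inputs, for which $\delta_K=\infty$ at every total degree $Q\geq 1$.

## 3 Surrogates Using Second-Order Dominance

For SSD, the uniform approximation hypothesis can be removed. Recall that the average value-at-risk at level $\alpha\in(0,1)$ satisfies [13]

$$\operatorname{AVaR}_\alpha(Y)=\min_{t\in\mathbb R}\Big\{t+\frac{\mathbb E(Y-t)_+}{1-\alpha}\Big\}. \tag{4}$$

**Proposition 3.1.** *Take any orthonormal basis with $\psi_0=1$, and suppose that $\pi_S:=\mathbb P(Y>\max S)>0$. Put*

$$\kappa_K=\sup_{t\in S}\frac{\|(I-P_K)\mathbf 1_{\{Y>t\}}\|}{\mathbb P(Y>t)} .$$

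*(i) We have $b_K^{(2)}\le\kappa_K\sqrt{\tau_K}$, where $\kappa_K^2\le(1-\pi_S)/\pi_S$ and $\kappa_K\to0$. Hence the constrained mean-squared error is at most $\tau_K/\pi_S$ and equals $(1+o(1))\tau_K$.*

*(ii) If $Y$ has no atoms, the constrained minimizers $W_K$ satisfy $\operatorname{AVaR}_\alpha(W_K)-\operatorname{AVaR}_\alpha(Y)=o(\sqrt{\tau_K})$ for each $\alpha\in(0,1)$.*

*(iii) Under Assumptions 1 and 2, $\kappa_K\le C N_K^{-1/2}$, where $C$ depends only on $\eta$ and $A$.*

By (2) and (4), the difference in (ii) is nonnegative whenever $S$ contains an $\alpha$-quantile of $W_K$. A conservative risk estimate thus converges faster than the surrogate that produces it. The proof is a duality argument, in the spirit of the Aubin–Nitsche estimate for finite elements.

## 4 Surrogates Using First-Order Dominance

For a classical chaos, split the residual into dyadic frequency blocks $R_{K,j}$, $j\ge0$. The block $R_{K,j}$ is the sum of the terms $\bar\theta_k\psi_k$ with $k>K$ and $2^jN_K\le\sqrt{\lambda_k}<2^{j+1}N_K$. Define

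$$T_K=\sum_{j\ge0}2^{j/2}\|R_{K,j}\| .$$

Since $\|R_{K,j}\|\le\min\{\sqrt{\tau_K},\,2^{-j}\|\nabla R_K\|/N_K\}$, summing two geometric series gives

$$\sqrt{\tau_K}\le T_K\le 7\big(\sqrt{\tau_K}\,\|\nabla R_K\|/N_K\big)^{1/2}. \tag{5}$$

**Proposition 4.1 (main result).** *Under Assumptions 1 and 2, for every $K\ge0$ there is a surrogate $W\in V_K$ that satisfies the FSD constraint (1) and*

$$\|W-Z_K\|\le C\,T_K,\qquad \mathbb E(Y-W)^2\le\tau_K+C^2T_K^2 .$$

*In particular, $b_K^{(1)}\le CT_K$. The constant $C$ depends only on $\eta$, $A$ and $q$.*

**Corollary 4.2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\sum_k\lambda_k^s\bar\theta_k^2<\infty$ for some $s\ge1$, then the FSD-constrained root-mean-squared error is $O(N_K^{-s})$.*

*(ii) Let the basis be ordered by nondecreasing $\lambda_k$. Suppose that $\sqrt{\tau_K}\le\omega(N_K)$ for all large $K$, where $\nu^s\omega(\nu)$ is eventually nonincreasing in $\nu$ for some $s>1/2$. Then the FSD-constrained root-mean-squared error is $O(\omega(N_K))$.*

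Membership in $H^1$ already gives $\sqrt{\tau_K}=O(N_K^{-1})$, so the restriction $s>1/2$ excludes no algebraic rate. Part (ii) also covers $\omega(\nu)=Ce^{-c\nu^r}$ for any $c,r>0$, with no loss in the prefactor. The same rates hold for the error in $\operatorname{AVaR}_\alpha$, which is at most $(1-\alpha)^{-1/2}\|W-Y\|$. They also hold for the integrated overestimate $\int_S[\mathbb P(W>t)-\mathbb P(Y>t)]\,dt$, which is at most $\|W-Y\|$.

The proof has three steps.

1. Dominance depends on the residual only through its moments conditional on $Y$. These can be compensated by a correction $\phi(Y)$ that is a function of the output.
2. The conditional moments are functions of one real variable. Controlling them therefore costs half a derivative in every dimension, which explains the weight $2^{j/2}$.
3. Projecting $\phi(Y)$ onto $V_K$ creates a new residual. If $\phi$ varies slowly enough, the new residual is at most half the old one, and the corrections can be summed.

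Step 1 uses maximal functions, which were applied to Avikainen-type estimates in [14]. Step 2 uses the integration by parts of Malliavin calculus, as in [7]. The iteration in step 3 resembles the Rubio de Francia algorithm [15].

## 5 Examples

### 5.1 Sharpness

Let $X=\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$. This is a beta input, with $\psi_k=\sqrt2\cos k\vartheta$ for $k\ge1$ and $N_K=K+1$.

**Proposition 5.1.** *Let $S=[1/4,3/4]$ and $f(x)=x+\sum_{m\ge1}c_m\psi_{6m+1}(x)$, where $c_m$ is nonincreasing and $0<c_m\le10^{-3}m^{-4}$. Then Assumptions 1 and 2 hold, and the following statements are true.*

*(i) For all large $K$, $T_K\le\sqrt{\tau_K}+28\,b_K^{(1)}$. Thus the FSD-constrained root-mean-squared error is of exact order $T_K$.*

*(ii) If $c_m=10^{-3}m^{-4}$, then $b_K^{(1)}\asymp\sqrt{\tau_K}\asymp K^{-7/2}$ and $b_K^{(2)}\asymp K^{-4}$. A constant shift of $Z_K$ that satisfies (1) must be at least of order $K^{-3}$.*

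*(iii) For a suitable sequence $c_m$, the ratio $b_K^{(1)}/\sqrt{\tau_K}$ is unbounded. For the same $f$, the ratio $b_K^{(2)}/\sqrt{\tau_K}$ is unbounded if $S$ is replaced by $[1/4,2]$.*

Part (ii) shows that Proposition 3.1(iii) is sharp, and that the constant shifts used in [1] cannot give Proposition 4.1. Part (iii) shows that the condition $\pi_S>0$ cannot be dropped from Proposition 3.1.

### 5.2 Comparison with Pointwise Majorants

**Proposition 5.2.** *Let $s\ge1$ and $D>2s+1$. Let the inputs be independent copies of $\cos\vartheta$, and let $S=[-1/2,1/2]$. For any sequence $1/8\ge\gamma_1\ge\gamma_2\ge\dots\to0$, there is a continuous $f$ that satisfies Assumptions 1 and 2 and has the following properties. Among polynomials of total degree less than $n$:*

*(i) the FSD-constrained root-mean-squared error is $O(n^{-s})$;*

*(ii) every $W$ with $W\ge f$ on $f^{-1}(S)$ has $\|W-Y\|\ge\gamma_n/5$.*

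Taking $W=Z_K+\delta_K$ in (ii) gives $\tau_K+\delta_K^2\ge\gamma_n^2/25$. So the bound of [1], and any other bound obtained from pointwise majorants, can decay arbitrarily slowly while Proposition 4.1 gives the rate $n^{-s}$.

### 5.3 The Role of Transversality

Bounds on $\rho$ and $\nabla f$ alone do not give Proposition 4.1. Let $X$ be uniform on $[-1,1]$, $K=2$ and $S=\{1/4\}$. Put $g(x)=(x-1/2)^2$ and $f(x)=g(x)+(x-1+\varepsilon)_+$. For small $\varepsilon$, Assumption 1 holds with $\eta=1/20$ and a fixed $A$, and $|\nabla f|\le3$.

We have $\|R_K\|\le\varepsilon^{3/2}$, $\|Z_K-g\|\le\varepsilon^{3/2}$ and $\|\nabla R_K\|\le\varepsilon$. Hence $T_K=O(\varepsilon^{5/4})$ by (5). On the other hand, $\mathbb P(Y>1/4)\ge1/2+\varepsilon/4$, whereas a quadratic $W$ has

$$\mathbb P(W>1/4)\le\mathbb P\big(g>1/4-\|W-g\|_\infty\big)\le1/2+C\|W-g\|.$$

Therefore $b_K^{(1)}\ge c\varepsilon$, and $b_K^{(1)}/T_K\to\infty$ as $\varepsilon\to0$.

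## 6 Conclusions

An SSD constraint is asymptotically free for any orthonormal basis, provided that the output exceeds all thresholds with positive probability. At regular thresholds, an FSD constraint preserves the algebraic and exponential rates of a classical chaos in every dimension. Neither result needs uniform convergence.

Our hypotheses differ from those of [1], whose corrected bound remains available at critical values and at the ends of the range of $f$. We do not know whether Corollary 4.2, as opposed to Proposition 4.1, holds without transversality. As in [1, Proposition 4.1], expectations here are exact, and we have not analyzed the effect of a finite training sample.

## Appendix A Proof of Proposition 3.1

**(i)** Since $R_K$ is orthogonal to $V_K$,

$$|\mathbb E[R_K\mathbf 1_{\{Y>t\}}]|\le\sqrt{\tau_K}\,\|(I-P_K)\mathbf 1_{\{Y>t\}}\|. \tag{6}$$

Let $c=\kappa_K\sqrt{\tau_K}$. For $t\in S$,

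$$\mathbb E(Z_K+c-t)_+\ge\mathbb E[(Z_K+c-t)\mathbf 1_{\{Y>t\}}]=\mathbb E(Y-t)_++c\,\mathbb P(Y>t)-\mathbb E[R_K\mathbf 1_{\{Y>t\}}].$$

By (6), the right side is at least $\mathbb E(Y-t)_+$. Hence $b_K^{(2)}\le c$.

Because $V_K$ contains the constants, $\|(I-P_K)\mathbf 1_{\{Y>t\}}\|^2\le\mathbb P(Y>t)\mathbb P(Y\le t)$. This gives $\kappa_K^2\le(1-\pi_S)/\pi_S$.

The indicators $\mathbf 1_{\{Y>t\}}$, $t\in\mathbb R$, form a totally bounded set in $L^2$, since the squared distance between two of them is $|\mathbb P(Y>t)-\mathbb P(Y>t')|$. The contractions $I-P_K$ converge strongly to zero, and therefore uniformly on this set. Thus

$$\epsilon_K:=\sup_{t\in\mathbb R}\|(I-P_K)\mathbf 1_{\{Y>t\}}\|\to0,\qquad \kappa_K\le\epsilon_K/\pi_S\to0 .$$

**(ii)** Minimizers exist because (2) defines a closed nonempty subset of $V_K$. Let $\Delta=W_K-Y$, so that $\|\Delta\|=O(\sqrt{\tau_K})$. Pointwise,

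$$0\le(W_K-t)_+-(Y-t)_+-\Delta\mathbf 1_{\{Y>t\}}\le|\Delta|\,\mathbf 1_{\{|Y-t|\le|\Delta|\}} .$$

The right side has expectation at most $\|\Delta\|\,\mathbb P(|Y-t|\le|\Delta|)^{1/2}$. This probability tends to zero uniformly in $t$, because $\|\Delta\|\to0$ and the distribution function of $Y$ is uniformly continuous. Moreover, (6) and part (i) give $|\mathbb E[\Delta\mathbf 1_{\{Y>t\}}]|\le(\kappa_K+\epsilon_K)\sqrt{\tau_K}$. Hence $\sup_t|\mathbb E(W_K-t)_+-\mathbb E(Y-t)_+|=o(\sqrt{\tau_K})$, and (4) gives the claim.

**(iii)** Assumption 1 gives $\pi_S\ge\eta/A$. By (i), we may therefore assume that $h:=1/N_K\le\eta$. For $t\in S$, take a $C^1$ function $\zeta$ that increases from $0$ to $1$ on $[t,t+h]$, is constant on either side, and has $|\zeta'|\le2/h$. Then $\|\mathbf 1_{\{Y>t\}}-\zeta(Y)\|^2\le Ah$ and $\|\nabla\zeta(Y)\|^2\le4A^2/h$. By (3),

$$\|(I-P_K)\mathbf 1_{\{Y>t\}}\|\le(\sqrt A+2A)\sqrt h. \qquad\square$$

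## Appendix B Proof of Proposition 4.1 and Corollary 4.2

In the lemmas and the proof of Proposition 4.1, constants depend only on $\eta,A,q$. Define $p\in(1,2)$ by $1/p=1/2+1/q$, and let $J'=\{t:\operatorname{dist}(t,S)\le\eta\}$. We write $\|\cdot\|_{2}$ for the norm of $L^2(\mathbb R,dt)$.

For a square-integrable $e=e(X)$, put

$$m_e(t)=\mathbb E\big[|e|^p\mid Y=t\big]^{1/p}\,\mathbf 1_J(t).$$

For $m\ge0$ on $\mathbb R$, put

$$\mathcal Mm(t)=\sup_{I\ni t}\Big(\frac1{|I|}\int_Im^p\Big)^{1/p},$$

where $I$ ranges over bounded intervals of positive length. Since $2/p>1$, the Hardy–Littlewood maximal theorem gives $\|\mathcal Mm\|_2\le C\|m\|_2$. By Minkowski's inequality, both $e\mapsto m_e$ and $m\mapsto\mathcal Mm$ are countably subadditive.

**Lemma B.1 (comparison).** *Under Assumption 1, there is a constant $C_0$ with the following property. Let $e\in L^2$, and let $\phi:\mathbb R\to[0,\infty)$ be a Borel function with*

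$$\phi\ge C_0\|e\|\ \text{ on }\mathbb R,\qquad \phi\ge C_0\,\mathcal Mm_e\ \text{ on }J'. \tag{7}$$

*Then $W=Y+\phi(Y)+e$ satisfies (1).*

*Proof.* Fix $t\in S$. We take $C_0$ large enough for each of the finitely many requirements below.

Suppose first that $C_0\|e\|\ge2\eta$. By Chebyshev's inequality, $|e|\le C_0\|e\|/2$ outside an event of probability at most $4/C_0^2$. There, $W\ge Y+\eta$. Thus

$$\mathbb P(W>t)\ge\mathbb P(Y>t)+\eta/A-4/C_0^2\ge\mathbb P(Y>t).$$

Now suppose that $C_0\|e\|<2\eta$. Let $E=\{|Y-t|\le|e|\}$ and $\ell=A\,\mathbb P(E)$. For $0<r\le\eta$ we have $\mathbb P(E)\le2Ar+\|e\|^2/r^2$. The choice $r=\eta/(4A^2)$ gives $\ell\le\eta/2+64A^5/C_0^2\le\eta$. We claim that

$$\phi\ge2\ell\quad\text{on }[t-\ell,t]. \tag{8}$$

If $2\ell\le C_0\|e\|$, this follows from (7). Otherwise, for $C_0\ge8A/\eta$,

$$\mathbb P(|e|\ge\eta)\le\|e\|/\eta\le\mathbb P(E)/4 .$$

With $r=\ell/(8A^2)$ we also have $\mathbb P(|Y-t|\le r)\le\mathbb P(E)/4$. Markov's inequality conditional on $Y$ then yields

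$$\frac{\ell}{2A}\le\mathbb P\big(r<|Y-t|\le|e|<\eta\big)\le A\int_{|z-t|>r}\frac{m_e(z)^p}{|z-t|^p}\,dz .$$

Let $y\in[t-\ell,t]\subset J'$. For $j\ge0$, the shell $2^jr<|z-t|\le2^{j+1}r$ lies in $[t-2^{j+1}\ell,\,t+2^{j+1}\ell]$, and this interval contains $y$. So the integral is at most

$$\sum_{j\ge0}(2^jr)^{-p}\,2^{j+2}\ell\,\big(\mathcal Mm_e(y)\big)^p\le C\ell^{1-p}\big(\mathcal Mm_e(y)\big)^p .$$

Hence $\ell\le C\mathcal Mm_e(y)$, with $C$ independent of $C_0$. Now (8) follows from (7).

Outside $E$ we have $|e|<|Y-t|$. If $Y>t$, this gives $W>t$. If $t-\ell<Y\le t$, then (8) gives $W>(t-\ell)+2\ell-\ell=t$. Therefore

$$\mathbb P(W>t)\ge\mathbb P(Y>t-\ell)-\mathbb P(E)\ge\mathbb P(Y>t)+\ell/A-\mathbb P(E)=\mathbb P(Y>t).\qquad\square$$

For $0<h\le\eta$, define

$$m_e^h(t)=\operatorname*{ess\,sup}_{|z-t|<h}m_e(z),\qquad [e]_h=\|e\|+\|m_e^h\|_2 .$$

The functional $[\,\cdot\,]_h$ is countably subadditive.

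**Lemma B.2 (level-set trace).** *Under Assumptions 1 and 2, every $e\in H^1$ satisfies*

$$[e]_h^2\le C\big(\|e\|^2+h\|e\|\,\|\nabla e\|\big).$$

*Proof.* We may assume that $e$ is bounded. Indeed, $e_n=n\tanh(e/n)$ satisfies $|e_n|\uparrow|e|$ and $|\nabla e_n|\le|\nabla e|$, and monotone convergence applies. Then $|e|^p\in H^1$ and $|\nabla|e|^p|\le p|e|^{p-1}|\nabla e|$.

For $t\in J$, set

$$\sigma_0(t)^2=\mathbb E[e^2\mid Y=t],\quad \sigma_1(t)^2=\mathbb E[|\nabla e|^2\mid Y=t],\quad F(t)=\rho(t)\,\mathbb E[|e|^p\xi\mid Y=t].$$

Since $\xi\ge1$, we have $\xi\le\xi^p$. Hölder's inequality then gives

$$A^{-1}m_e^p\le F\le C\sigma_0^p. \tag{9}$$

For $\zeta\in C_c^1(J)$, apply the definition of $\nabla^*v$ to $u=\zeta(Y)|e|^p$:

$$\mathbb E[\zeta'(Y)|e|^p\xi]=-\mathbb E\big[\zeta(Y)\big(v\cdot\nabla|e|^p-|e|^p\,\nabla^*v\big)\big].$$

Thus $F$ has the weak derivative $F'(t)=\rho(t)\,\mathbb E[v\cdot\nabla|e|^p-|e|^p\nabla^*v\mid Y=t]$ on $J$. Hölder's inequality with the exponents $p/(p-1)$, $2$ and $q$ gives

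$$|F'|\le Cm_e^{p-1}(\sigma_0+\sigma_1)\le C\sigma_0^{p-1}(\sigma_0+\sigma_1).$$

So $F$ has a nonnegative, locally absolutely continuous version. As $2/p>1$, the function $F^{2/p}$ is also locally absolutely continuous, and (9) gives

$$|(F^{2/p})'|\le C\sigma_0(\sigma_0+\sigma_1).$$

Each $z\in J$ lies in an interval $I\subset J$ of length $h$, and

$$F(z)^{2/p}\le h^{-1}\int_IF^{2/p}+\int_I|(F^{2/p})'| .$$

Using (9) and $h\le1$, we obtain for every $t\in\mathbb R$

$$m_e^h(t)^2\le C\int_{J\cap(t-2h,\,t+2h)}\big(h^{-1}\sigma_0^2+\sigma_0\sigma_1\big).$$

Integration in $t$ gives $\|m_e^h\|_2^2\le C\int_J(\sigma_0^2+h\sigma_0\sigma_1)$. To finish, apply the Cauchy–Schwarz inequality together with $\int_J\sigma_0^2\le A\|e\|^2$ and $\int_J\sigma_1^2\le A\|\nabla e\|^2$. $\square$

**Lemma B.3 (smooth correction).** *Under Assumptions 1 and 2, for each $e\in H^1$ there is a $C^1$ function $\phi$ that satisfies (7), has $\phi(Y)\in H^1$, and obeys*

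$$\|\phi(Y)\|+h\|\nabla\phi(Y)\|\le C[e]_h,\qquad \sup\phi\le Ch^{-1/2}[e]_h .$$

*Proof.* Let $G$ be a fixed smooth probability density supported in $(-1,1)$, and put $G_h=h^{-1}G(\cdot/h)$. Choose $\chi\in C_c^1(J)$ with $0\le\chi\le1$, $\chi=1$ on $J'$, and $|\chi'|\le C/\eta$. Define

$$\phi=C_0\big(\|e\|+\chi\cdot(G_h*\mathcal Mm_e^h)\big).$$

If $|y|<h$, then $m_e^h(z-y)\ge m_e(z)$ at every Lebesgue point $z$ of $m_e$. Since $\mathcal M$ is monotone and commutes with translations, $\mathcal Mm_e^h(t-y)\ge\mathcal Mm_e(t)$ for every $t$. Averaging over $y$ proves (7).

Young's inequality and the maximal theorem give

$$\|\phi-C_0\|e\|\|_2+h\|\phi'\|_2\le C\|m_e^h\|_2 .$$

Both functions on the left are supported in $J$. Assumption 1 therefore gives the bound on $\|\phi(Y)\|$. The chain rule and the two assumptions give $\|\nabla\phi(Y)\|^2\le A^2\|\phi'\|_2^2$. The bound on $\sup\phi$ follows from $\|G_h\|_2\le Ch^{-1/2}$. $\square$

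*Proof of Proposition 4.1.* Write $N=N_K$. Since $\|\nabla R_{K,j}\|\le2^{j+1}N\|R_{K,j}\|$, Lemma B.2 and subadditivity give, for $0<h\le\eta$,

$$[R_K]_h\le C(1+hN)^{1/2}\,T_K. \tag{10}$$

Let $e\in H^1$, let $\phi$ be given by Lemma B.3, and put $e'=-(I-P_K)\phi(Y)\in H^1$. By (3),

$$\|\nabla e'\|\le C[e]_h/h,\qquad \|e'\|\le C[e]_h/(hN).$$

Lemma B.2 now gives

$$[e']_h^2\le C\big((hN)^{-2}+(hN)^{-1}\big)[e]_h^2 .$$

Hence there is a constant $B$ such that

$$[e']_h\le\tfrac12[e]_h\qquad\text{whenever }hN=B\text{ and }h\le\eta. \tag{11}$$

*Case 1: $N\ge B/\eta$.* Take $h=B/N$ and $e_0=-R_K$. Recursively, let $\phi_i$ be the correction of Lemma B.3 for $e_i$, and put $e_{i+1}=-(I-P_K)\phi_i(Y)$. By (10) and (11), $[e_i]_h\le C2^{-i}T_K$.

Consequently $e=\sum_{i\ge0}e_i$ converges in $L^2$, and $\phi=\sum_{i\ge0}\phi_i$ converges uniformly. By subadditivity, the pair $(\phi,e)$ satisfies (7). Put $W=Z_K+P_K\phi(Y)\in V_K$. Since $Z_K=Y+e_0$ and $P_K\phi_i(Y)=\phi_i(Y)+e_{i+1}$, we have

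$$W=Y+\phi(Y)+e .$$

Lemma B.1 shows that $W$ satisfies (1). Moreover, $\|W-Z_K\|\le\sum_i\|\phi_i(Y)\|\le CT_K$.

*Case 2: $N<B/\eta$.* Take $h=\eta$ and $e=-R_K$. At a Lebesgue point $z$ of $m_e$, we have $m_e^\eta\ge m_e(z)$ on an interval of length $2\eta$. Thus (10) gives

$$\operatorname{ess\,sup}m_e\le(2\eta)^{-1/2}[e]_\eta\le CT_K .$$

The constant $\phi=C_0\max\{\|e\|,\operatorname{ess\,sup}m_e\}$ is at most $CT_K$ and satisfies (7). By Lemma B.1, $W=Z_K+\phi$ satisfies (1).

In both cases, $\mathbb E(Y-W)^2=\tau_K+\|W-Z_K\|^2$. $\square$

*Proof of Corollary 4.2.* In (i), $\|R_{K,j}\|\le(2^jN_K)^{-s}(\sum_k\lambda_k^s\bar\theta_k^2)^{1/2}$.

In (ii), let $K'\ge K$ be the first index with $N_{K'}\ge2^jN_K$. Then $R_{K,j}$ is part of the expansion of $R_{K'}$. For large $K$, this gives $\|R_{K,j}\|\le\omega(N_{K'})\le2^{-js}\omega(N_K)$.

In both cases, multiply by $2^{j/2}$, sum over $j$, and use Proposition 4.1 with $\sqrt{\tau_K}\le T_K$. $\square$

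## Appendix C Proofs of Propositions 2.1, 5.1 and 5.2

*Proof of Proposition 2.1.* Take $q=3$ throughout.

**(a)** By compactness, for small $\eta$ we have $\bar J\subset(\min f,\max f)$ and $|\nabla f|\ge c>0$ on $f^{-1}(\bar J)$. Choose a polynomial $g$ with $|\nabla g-\nabla f|\le c/2$ on the cube, and let $v=2c^{-2}\nabla g$. Then $\xi\ge1$ on $f^{-1}(J)$. Since $\nabla^*\nabla\psi_k=\lambda_k\psi_k$, the function $\nabla^*v$ is a polynomial. All the quantities in Assumption 2 are therefore bounded.

For $0\le\zeta\in C_c(J)$ with primitive $\Xi(t)=\int_{-\infty}^t\zeta$,

$$\mathbb E\zeta(Y)\le\mathbb E[v\cdot\nabla\Xi(Y)]=\mathbb E[\Xi(Y)\nabla^*v]\le\|\nabla^*v\|\int\zeta .$$

So $Y$ has a bounded density on $J$.

By connectedness, each $t\in\bar J$ is attained at an interior point of the cube. Near that point, $f$ is one coordinate of a $C^1$ diffeomorphism, and the input density is bounded below. Hence $\rho$ is bounded below near $t$, and compactness of $\bar J$ completes the argument.

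**(b)** Take $\eta=1$ and $v=(1,0,\dots,0)$. Then $\xi=1$ and $\nabla^*v=X_1$. Let $\varphi$ be the standard normal density. We have $\rho(t)=\mathbb E\varphi(t-w)$, which lies between $\tfrac34\varphi(|t|+2\|w\|)$ and $1$ by Chebyshev's inequality.

Given $Y=t$, the remaining inputs have density $\varphi(t-w)/\rho(t)$ relative to their unconditional law, and $X_1=t-w$. The moment bounds follow because $\varphi(z)$ and $|z|^3\varphi(z)$ are bounded.

**(c)** Take $\eta$ so small that $t_0=\inf J>0$, and let $v=a/(|a|^2t_0)$. Then $\xi=Y/t_0$, $|\nabla f|=|a|Y$ and $\nabla^*v=\log Y/(|a|^2t_0)$, all bounded on $\{Y\in J\}$. The log-normal density is bounded above and below on $J$. $\square$

*Proof of Proposition 5.1.* We have $|\psi_k|\le\sqrt2$ and $|\psi_k'|\le\sqrt2k^2$. Hence $f$ and $Z_K$, for $K\ge1$, are $C^1$, have derivative at least $0.8$, and differ from $x$ by less than $0.01$. Proposition 2.1(a) applies.

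Since $\sqrt{\tau_K}=O(K^{-7/2})$, Corollary 4.2 and Proposition 3.1 show that both biases are $O(K^{-7/2})$. For large $K$ it is therefore enough to consider $W=Z_K+u$ with $u\in V_K$ and $\|u\|\le K^{-3}$. The Cauchy–Schwarz inequality gives

$$\|u\|_\infty\le\sqrt{2K+1}\,\|u\|,\qquad \|u'\|_\infty\le K^2\sqrt{2K+1}\,\|u\| .$$

So for large $K$, such a $W$ is strictly increasing and $W(1/2)\in S$.

Write $N=K+1$ and $\Sigma=\sum_{6m+1>K}c_m$. Constraint (1) at $t=f(1/2)$ forces $W(1/2)\ge f(1/2)$. Since $\psi_{6m+1}(1/2)=2^{-1/2}$, this means $u(1/2)\ge\Sigma/\sqrt2$. Hence

$$b_K^{(1)}\ge\Sigma/(2\sqrt N). \tag{12}$$

**(i)** For $N\ge6$, block $j$ has between $2^jN/12$ and $2^jN/3$ nonzero coefficients. Let $\Sigma_j$ be their sum. For $j\ge1$, monotonicity bounds each of them by the mean over block $j-1$, which is at most $24\Sigma_{j-1}/(2^jN)$. Thus $2^{j/2}\|R_{K,j}\|\le14N^{-1/2}\Sigma_{j-1}$. Summing over $j$ gives $T_K\le\sqrt{\tau_K}+14N^{-1/2}\Sigma$, and (12) completes the proof.

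**(ii)** Here $\Sigma\asymp K^{-3}$ and $\sqrt{\tau_K}\asymp K^{-7/2}$, so (12) gives the order of $b_K^{(1)}$. For a constant $u$ of any size, $W$ is increasing, and (1) again forces $u\ge\Sigma/\sqrt2$.

For SSD, apply (2) at $t=W(1/2)$:

$$\mathbb E[(W-t)\mathbf 1_{\{X>1/2\}}]=\mathbb E(W-t)_+\ge\mathbb E(Y-t)_+\ge\mathbb E[(Y-t)\mathbf 1_{\{X>1/2\}}].$$

It follows that

$$\|u\|\ge\mathbb E[R_K\mathbf 1_{\{X>1/2\}}]=\frac{\sqrt6}{2\pi}\sum_{6m+1>K}\frac{c_m}{6m+1}\asymp K^{-4}.$$

Proposition 3.1(iii) gives the matching upper bound.

**(iii)** Take $c_1=10^{-3}$, and $c_m=10^{-3}((i+1)!)^{-4}$ for $i!<m\le(i+1)!$, $i\ge1$. Let $K=6\,i!+1$ and $M=(i+1)!$. Then $\Sigma\ge cM^{-3}$ and $\sqrt{\tau_K}\le CM^{-7/2}$. Thus $\Sigma/\sqrt{N\tau_K}\ge c\sqrt{i+1}$, and (12) proves the first claim.

If $S=[1/4,2]$, then (2) forces $\max W\ge f(1)$. For increasing $W$, this means $u(1)\ge\sqrt2\,\Sigma$. Hence $b_K^{(2)}\ge\min\{K^{-3},\Sigma/\sqrt N\}$ for large $K$, which proves the second claim. $\square$

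*Proof of Proposition 5.2.* Put $d=D-1>2s$ and $x_i=\cos\vartheta_i$. The normalized Fejér kernel

$$\Theta_L(\vartheta)=\Big(\frac{\sin(L\vartheta/2)}{L\sin(\vartheta/2)}\Big)^2$$

is a cosine polynomial of degree $L-1$ with nonnegative coefficients. It has mean $1/L$ and satisfies $0\le\Theta_L\le\Theta_L(0)=1$.

Define the polynomial $w_l=\prod_{i=2}^D\Theta_{L_l}(l!\,\vartheta_i)$. Then $\|w_l\|^2\le\mathbb Ew_l=L_l^{-d}$, and

$$\sum_k\lambda_k^s\,\mathbb E[w_l\psi_k]^2\le\big(d\,(l!\,L_l)^2\big)^sL_l^{-d}.$$

Since $d>2s$, we can choose $L_l\ge2$ so that the right side is at most $1$. Let

$$w=\sum_{l\ge1}(\gamma_l-\gamma_{l+1})w_l,\qquad f=x_1+w .$$

Then $w$ is continuous, $0\le w\le1/8$, and $\sum_k\lambda_k^s\bar\theta_k^2<\infty$.

**(i)** Take $\eta=1/16$. On $\{Y\in J\}$ we have $|X_1|\le3/4$, and on that range the density of $X_1$ is bounded above and below. This gives Assumption 1. It also shows that, given $Y=t\in J$, the remaining inputs have a bounded density relative to their unconditional law. So $\mathbb E[|\nabla f|^2\mid Y]$ is bounded on $\{Y\in J\}$.

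The field $v=3\nabla x_1$ has $\nabla^*v=3x_1$ and $\xi=3(1-x_1^2)\ge1$ there. Thus Assumption 2 holds. For total degree less than $n$ we have $N_K\ge n/\sqrt D$, and Corollary 4.2(i) applies.

**(ii)** Let $\mathcal Q_n$ denote the average over the grid $\vartheta_2,\dots,\vartheta_D\in\{2\pi j/n:0\le j<n\}$. It maps $\prod_{i\ge2}\cos k_i\vartheta_i$ to $1$ if $n$ divides every $k_i$, and to $0$ otherwise. Consequently, it integrates $W(x_1,\cdot)$ exactly, and $\mathcal Q_nw_l\ge\mathbb Ew_l$ for every $l$.

For $l\ge n$, we have $\mathcal Q_nw_l=1$ and $\mathbb Ew_l\le1/2$. Hence $\mathcal Q_nw-\mathbb Ew\ge\gamma_n/2$.

The slab $|x_1|\le3/8$ lies in $f^{-1}(S)$. For such $x_1$, we therefore have

$$\mathbb E[W-Y\mid X_1=x_1]\ge\mathcal Q_nw-\mathbb Ew\ge\gamma_n/2 .$$

Since $\mathbb P(|X_1|\le3/8)>0.24$, it follows that $\|W-Y\|\ge\gamma_n/5$. $\square$

## References

[1] J. D. Jakeman, D. P. Kouri, J. G. Huerta, Surrogate modeling for efficiently, accurately and conservatively estimating measures of risk, Reliability Engineering & System Safety 221 (2022) 108280. Numbering follows the preprint SAND2022-1272J.

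[2] N. Bousquet, Computing conservative probabilities of rare events with surrogates, arXiv:2403.17505 (2024).

[3] S. Santra, O. Molodchyk, M. Noack, T. Faulwasser, Fast risk certification of candidate trajectories under uncertain time-varying constraints, arXiv:2606.31566 (2026).

[4] R. Avikainen, Convergence rates for approximations of functionals of SDEs, arXiv:0712.3635 (2007).

[5] S. Salatovic, S. Krumscheid, F. Wittemann, L. Kärger, Reliable uncertainty quantification for fiber orientation in composite molding processes using multilevel polynomial surrogates, arXiv:2412.08459 (2024).

[6] A. Sagiv, Spectral convergence of probability densities for forward problems in uncertainty quantification, arXiv:2101.07395 (2021).

[7] V. Bally, L. Caramellino, On the distance between probability density functions, arXiv:1311.7555 (2013).

[8] V. I. Ivanov, On one-sided approximations of functions in the $L_p$-metrics, Doklady Akademii Nauk SSSR 232 (1977) 760–762.

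[9] B. Sendov, V. A. Popov, The Averaged Moduli of Smoothness, Wiley, 1988.

[10] V. H. Hristov, K. G. Ivanov, Operators for onesided approximation by algebraic polynomials in $L_p([-1,1]^d)$, Mathematica Balkanica 2 (1988).

[11] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[12] N. Bouleau, F. Hirsch, Dirichlet Forms and Analysis on Wiener Space, de Gruyter, 1991.

[13] R. T. Rockafellar, S. Uryasev, Conditional value-at-risk for general loss distributions, Journal of Banking & Finance 26 (2002) 1443–1471.

[14] D. Taguchi, A. Tanaka, T. Yuasa, $L^q$-error estimates for approximation of irregular functionals of random vectors, arXiv:2005.03219 (2020).

[15] J. L. Rubio de Francia, Factorization theory and $A_p$ weights, American Journal of Mathematics 106 (1984) 533–547.
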